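\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Root-$n$ estimation of marginal structural models without models for confounding, when exogenous confounders of any fixed dimension follow a continuously observed diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Causal effects estimated from health records must be corrected for confounding and for covariate-driven observation of the outcome. The quadruply robust estimator of Coulombe and Yang needs one correct model from each of two pairs, one pair for each source of bias. We show that the pair for confounding can be dropped when the confounders are recorded continuously and follow a time-homogeneous, nondegenerate diffusion with unknown H\"older covariance. The drift, the rate of treatment decisions, the prescribing rule and the regression of the outcome on the confounders are bounded and unknown, and need not be continuous. Suppose that treatment affects neither the confounders nor the recorded decision times, that the outcome and its observation depend on the recorded paths only through their current values, and that one of the two models related to observation is correct. Then, in every fixed dimension $d$ and on a compact region where positivity holds, we construct a root-$n$ consistent estimator. It is asymptotically equivalent to the quadruply robust estimator supplied with the true propensity score and the true regression on the confounders. If treatment may affect the confounders, means standardized to a known population can still be estimated at the root-$n$ rate up to logarithms, but marginal means in the study population cannot be estimated faster than $n^{-2/d}$. The construction shows what is attainable and is not meant for practical use.
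\end{abstract}

\section{Introduction}

Health records describe the effects of treatments in far more patients than trials can enrol. They also carry two sources of bias. Patient characteristics determine who is treated, and they determine when the outcome is measured. Inverse probability of treatment weights address the first problem (Robins et al., 2000), and inverse intensity of visit weights address the second (Lin et al., 2004).

Coulombe et al.\ (2021) combined the two weights to fit a marginal structural model. Coulombe and Yang (2023) augmented that estimator twice, following Robins et al.\ (1994), and obtained the doubly augmented, doubly inverse weighted (AAIIW) estimator. It is consistent if one of two models related to the confounders and one of two models related to observation are correct. Their aim was to depend on such models as little as possible while losing no precision, and they suggested machine learning as the next step.

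There is a known limit to that step when each patient contributes one value of the confounders. If the propensity score and the outcome regression are both unrestricted, no estimator is uniformly consistent (Robins and Ritov, 1997). Debiased machine learning requires the product of their estimation errors to be $o_p(n^{-1/2})$ (Chernozhukov et al., 2018). Over H\"older classes in dimension $d$, root-$n$ estimation requires their orders of smoothness to sum to at least $d/2$ (Robins et al., 2009), and higher-order estimators succeed above that threshold (Liu et al., 2017; see Wang and van der Laan, 2026, for a review). Markov structure has been used to weaken the dependence on the length of follow-up (Kallus and Uehara, 2022), and ellipticity to stabilize policy evaluation (Mou, 2025). Those results still rest on approximating functions of $d$ variables.

The setting of Coulombe and Yang contains information that their estimator does not use. The outcome is measured sporadically, but the treatment and the confounders are available at all times. Each outcome therefore comes with the path of the confounders just before and just after it. We prove that, when this path is a diffusion, it can replace both models related to the confounders, in every fixed dimension. Under the assumptions of \S2.3, and if treatment affects neither the confounders nor the decision times, a weighted estimator matches the AAIIW estimator that knows both functions (Theorem 1). If treatment does affect them, a nearly root-$n$ rate remains possible for a known standard population (Theorem 2), but not for the study population when $d\ge5$ (Theorem 3).

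The main tool is a signed weight, computed from one patient's record, whose conditional mean cancels the fine structure of the confounder density at that patient's position. That fine structure is never estimated. Several ingredients have earlier sources. Splitting a Markov kernel to create regeneration is due to Nummelin (1978) and Athreya and Ney (1978). We need a signed version for an unknown kernel, and obtain it from the idempotent iteration of McWeeny (1960). Bally and Kohatsu-Higa (2015) reweight Gaussian steps to simulate a known diffusion, whereas we reweight an unknown diffusion to simulate Gaussian steps. Bonhomme et al.\ (2024) use repeated observations on a unit to remove nuisance parameters to high order in likelihood models, and Zhang et al.\ (2011) use a patient's future record to control confounding. We know of no earlier result in which a single short path removes the dependence of the rate on the dimension.

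\section{Methods}

\subsection{Notation}

We observe $n$ independent patients over $[0,\tau]$, without censoring, and omit the patient index. The treatment $A(t)\in\{0,1\}$ is right-continuous. It can change only at the jumps of a counting process $D(t)$, which we call \emph{decisions}; a decision may leave the treatment unchanged. The confounders $K(t)$ take values in $\mathcal X$, which is $\mathbb R^d$ or the torus $(\mathbb R/\mathbb Z)^d$. The visit predictors $V(t)$ contain $A(t)$ and $K(t)$, and may also contain mediators and other variables. The paths of $V$ and $D$ are observed. The outcome $Y(t)$ is observed only at the jumps of a counting process $N(t)$.

Fix $a\in\{0,1\}$. Let $p_t$ be the density of $K(t)$, let $p_{a,t}$ be its subdensity on $\{A(t)=a\}$, and let $e(t,k)=p_{a,t}(k)/p_t(k)$ be the propensity score. More generally, the \emph{density of a weight} $W(t)$ is the function $g$ such that
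\[
E[W(t)f\{K(t)\}]=\int f(k)g(k)\,dk\qquad\text{for all bounded measurable }f.
\]
A function of $(t,k)$ written without arguments beside a random variable is evaluated at $\{t,K(t)\}$, and similarly for functions of $\{t,V(t)\}$.

The positive constants $C$ and $c$ may change from line to line. They depend only on $d$ and on the sets and constants in \S2.2 and \S2.3. We write $\Ot(x)$ for a quantity bounded in absolute value by $C(\log n)^Cx$, and we take $n$ to be large.

\subsection{Causal Estimand}

Let $Y^a(t)$ be the potential outcome under treatment $a$ at time $t$, and put $\mu_a(t,k)=E\{Y^a(t)\mid K(t)=k\}$. Fix a period $\cT=[\tau_0,\tau_0+1]\subset(0,\tau)$ and a compact set $\cK\subset\mathcal X$ with indicator $\chi$. Our main estimand is
\[
\theta_a=\int_\cT E[\chi\{K(t)\}Y^a(t)]\,dt=\int_\cT\int_\cK\mu_a(t,k)p_t(k)\,dk\,dt .
\]
On the torus we may take $\cK=\mathcal X$. The marginal structural model $E\{Y^a(t)\}=\beta_0+\beta_1a$ then gives $\beta_1=\theta_1-\theta_0$. On $\mathbb R^d$, the set $\cK$ trims the population to a region of overlap. Dividing $\theta_1-\theta_0$ by the mean time spent in $\cK$, which a sample mean estimates, gives the marginal effect in that region.

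We also consider standardization to a known bounded density $\omega$ supported in $\cK$,
\[
\theta_a(\omega)=\int_\cT\int_\cK\mu_a(t,k)\omega(k)\,dk\,dt .
\]
If the effect is constant, so that $\mu_1-\mu_0=\beta_1$, then $\theta_1(\omega)-\theta_0(\omega)=\beta_1$ for every $\omega$.

\subsection{Causal Assumptions}

Table 1 lists the assumptions. They involve known constants $C_0\ge1$ and $\eta\in(0,1)$, and $\eta$ may be arbitrarily small. The processes $K$, $A$ and $D$ are adapted to a filtration $(\cF_t)$, for which $\mathbb B$ is a $d$-dimensional Brownian motion. We write $\mathcal G$ for the $\sigma$-field generated by the whole paths of $K$ and $D$.

\begin{table}[ht]
\caption{Assumptions, for $a=0,1$}
\centering\small
\begin{tabular}{|l|p{0.66\textwidth}|}
\hline
Assumption & Definition\\ \hline\hline
A1. Markov dynamics & $dK(t)=b_{A(t)}\{K(t)\}dt+\sigma_{A(t)}\{K(t)\}d\mathbb B(t)$, and $D$ has $\cF_t$-intensity $\nu_{A(t-)}\{K(t)\}$. The functions $b_a,\nu_a$ are measurable and bounded by $C_0$. The function $\sigma_a$ is $\eta$-H\"older with constant $C_0$, and $\Sigma_a=\sigma_a\sigma_a^{\rm T}$ has eigenvalues in $[1/C_0,C_0]$.\\ \hline
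A2. Positivity & For $\tau_0/2\le t\le\tau$, $p_t\le C_0$ everywhere and $p_{a,t}\ge1/C_0$ within distance $1$ of $\cK$.\\ \hline
A3. Treatment exchangeability & $Y(t)=Y^{A(t)}(t)$, $|Y^a(t)|\le C_0$, and $E\{Y^a(t)\mid A(t),\mathcal G\}=\mu_a\{t,K(t)\}$.\\ \hline
A4. Visit exchangeability & $E\{Y(t)\mid V(t),\mathcal G\}=\mu_V\{t,V(t)\}$ and $E\{dN(t)\mid Y(t),V(t),\mathcal G\}=\rho\{t,V(t)\}dt$, with $1/C_0\le\rho\le C_0$ and $E\{N(\tau)^3\}\le C_0$.\\ \hline
A5. Exogeneity & $b_a$, $\sigma_a$ and $\nu_a$ do not depend on $a$.\\ \hline
\end{tabular}
\end{table}

All the functions in Table 1 are unknown. Assumption A1 places no restriction on how the past determines the treatment chosen at a decision. The functions $\mu_a$ are only bounded and measurable, and stationarity is not assumed.

The rate condition in A4 means that $E\int f\,dN=E\int f\rho\,dt$ for every nonnegative measurable function $f$ of $t$, $Y(t)$, $V(t)$ and the paths of $K$ and $D$. Visits need not be Poisson. Assumptions A3 and A4 go beyond their counterparts in Coulombe and Yang (2023) by conditioning on $\mathcal G$, as in the full covariate condition of Pepe and Anderson (1994). In particular, they exclude feedback from the outcome or the visits to the confounders or the decision times.

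We keep the two models related to observation. Their estimators satisfy $|\hat\mu_V|\le C_0$, $1/C_0\le\hat\rho\le C_0$ and, for some $\gamma>1$,
\begin{equation}\label{visit}
\|(\hat\rho-\rho)(\hat\mu_V-\mu_V)\|_\gamma=O_p(n^{-1/2}),
\end{equation}
where $\|f\|_\gamma^\gamma=E\int_\cT|f|^\gamma dt$ for a new patient. Condition \eqref{visit} holds with $\gamma=2$ if either estimator is root-$n$ consistent in $\|\cdot\|_2$, as under a correct regular parametric model, however wrong the other may be. It also holds if $\|\hat\rho-\rho\|_2\|\hat\mu_V-\mu_V\|_2=O_p(n^{-1/2-c})$ for some $c>0$.

\subsection{Novel Estimator}

Define the pseudo-outcome measure
\[
dZ(t)=\hat\mu_V\,dt+\frac{Y(t)-\hat\mu_V}{\hat\rho}\,dN(t).
\]
Supplied with the true $e$ and $\mu_a$, and restricted to $\cK$ and $\cT$, the AAIIW estimator is
\begin{equation}\label{oracle}
\tilde\theta_a=E_n\left\{\int_\cT W_0\,dZ+\int_\cT(\chi-W_0)\mu_a\,dt\right\},\qquad W_0(t)=\frac{\chi\,\one\{A(t)=a\}}{e},
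\end{equation}
where $E_n$ is an empirical mean. The weight $W_0(t)$ removes confounding because its density is $\chi p_t$. We construct another weight with nearly this density, without approximating $e$ accurately.

Put
\begin{equation}\label{scales}
s_j=2^{-j}n^{-1/(4d)},\qquad r_j=s_j^{1/2}\log n,\qquad m=\lceil16d/\eta\rceil ,
\end{equation}
and let $J$ be the least integer with $s_J^{\eta/2}\le n^{-2}$. Set $u=s_1+\dots+s_J$ and $v=u+mr_0^2$. Let $B_j=B_j(k)$ be the ball with centre $k$ and radius $r_j$, and let $|B_j|$ be its volume. Then $J=O(\log n)$ and $|B_0|^{-1}\le|B_1|^{-1}\le Cn^{1/8}$.

The statistics below use a record only within a time $U=\Ot(s_0)$ of $t$. They may also use the matrix $\Sigma_a(k)$. This matrix is observed where it is needed, namely at $k=K(t)$ for a patient with $A(t)=a$, because it is the right derivative of the quadratic variation of that patient's path. Supplementary Material B defines the statistics explicitly.

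\begin{proposition}\label{flat}
Assume A1 and A2, and let $t\in\cT$ and $k\in\cK$. There is a statistic $\Theta(t,k)$ of one record such that
\[
0\le\Theta(t,k)\le C|B_0|^{-1}\one\{K(t-v)\in B_0(k)\},\qquad \vartheta(t,k):=E\,\Theta(t,k)\ge1/(2C_0).
\]
There is also a statistic $X(t)=\Ot(1)$ of one record, equal to zero unless $A(t)=a$, whose density on $\cK$ is $\vartheta(t,\cdot)+\Ot(n^{-2})$.
\end{proposition}

This proposition is the reason that the dimension disappears from the rate. Without $X(t)$, the patients with $A(t)=a$ have density $p_{a,t}$, and any estimator of that density suffers from smoothing bias. With $X(t)$, they have density $\vartheta$, which a sample mean estimates without bias and with variance $O(n^{-7/8})$.

To reach the unknown density $p_t$, we pair each record $O$ with the record $O'$ of another patient. Let $q_s(x,y)$ be the transition density of the diffusion with coefficients $(b_a,\sigma_a)$, and let $q_s^\circ(x,y)$ be that of the same diffusion killed at rate $\nu_a$.

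\begin{proposition}\label{pair}
Assume A1, A2 and A5, and let $t\in\cT$. There are statistics $H(t)$ and $H^\circ(t)$ of $(O,O')$ with the following properties.
\begin{itemize}
\item[(i)] Both are $\Ot(|B_1|^{-1})$ and vanish unless $A(t)=a$ and $|K'(t-u)-K(t)|\le r_1$. They use $O'$ only through $K'$ and the increments of $D'$ on $[t-u,t+U]$. They are equal unless $O$ has a decision in $[t-U,t+U]$ or $O'$ has one in $(t-u,t+U]$.
\item[(ii)] For fixed $O'$, their densities on $\cK$ are $\vartheta\kappa+\Ot(n^{-1})$ and $\vartheta\kappa^\circ+\Ot(n^{-1})$. Here $\kappa(t,k)$ and $\kappa^\circ(t,k)$ are $\cF'_{t+U}$-measurable, are $\Ot(|B_1|^{-1})$, and vanish unless $K'(t-u)\in B_1(k)$. For almost every $k$, up to errors $\Ot(n^{-1})$,
\[
E(\kappa\mid\cF'_{t-u})=q_u\{K'(t-u),k\},\qquad E(\kappa^\circ\mid\cF'_{t-u})=q^\circ_u\{K'(t-u),k\}.
\]
\end{itemize}
\end{proposition}

Split the sample into four folds, taken to be of equal size. On the first, fit $\hat\rho$ and $\hat\mu_V$. On the same fold, let $\hat e(t,k)$ be the proportion with $A(t)=a$ among patients with $K(t)\in B_0(k)$, clipped to $[C_0^{-2},1]$, with $0/0=1$. On the second fold, let $\hat\vartheta(t,k)$ be the larger of $1/(4C_0)$ and the mean of $\Theta(t,k)$. Let $E_n'$ denote the mean over records $O'$ in the third fold. For a patient in the fourth fold, put
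\[
I(t)=\one\{A(t-u)=a,\ D(t)=D(t-u)\},\qquad F(t)=H(t)-\frac{\one\{A'(t-u)=a\}}{\hat e}H^\circ(t),
\]
and define
\begin{equation}\label{weights}
W(t)=\chi\left\{\frac{I(t)}{\hat e}+\frac{E_n'F(t)}{\hat\vartheta}\right\},\qquad W_\omega(t)=\frac{\omega\,X(t)}{\hat\vartheta}.
\end{equation}
The estimators $\hat\theta_a$ and $\hat\theta_a(\omega)$ are the means over the fourth fold of $\int_\cT W\,dZ$ and $\int_\cT W_\omega\,dZ$, averaged over the four cyclic rotations of the folds. The estimator \eqref{oracle} is understood to be cross-fitted in the same way. No regression on the confounders is fitted.

\subsection{Efficiency and Asymptotic Properties}

The $O_p$ bounds in Theorems 1 and 2 are uniform over laws that satisfy the assumptions with the same constants and over which \eqref{visit} is uniform.

\begin{theorem}\label{main}
Let $d\ge1$ be fixed, and assume A1--A5 and \eqref{visit}. There is $c>0$ such that
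\[
\hat\theta_a-\tilde\theta_a=O_p(n^{-1/2-c}),\qquad \hat\theta_a-\theta_a=O_p(n^{-1/2}).
\]
Suppose in addition that $\hat\rho$ and $\hat\mu_V$ are both consistent in $\|\cdot\|_2$, and that the product of their errors in that norm is $o_p(n^{-1/2})$. Then $\hat\theta_a$ is asymptotically linear with influence function
\[
\int_\cT W_0\frac{Y-\mu_V}{\rho}\,dN+\int_\cT\{W_0(\mu_V-\mu_a)+\chi\mu_a\}\,dt-\theta_a .
\]
\end{theorem}

In the second case, $n^{1/2}\{(\hat\theta_1-\hat\theta_0)-(\theta_1-\theta_0)\}$ has the same normal limit as for the AAIIW estimator with all four nuisance functions known. If the limiting variance is positive, a Student interval based on a fixed number of disjoint subsamples of equal size has the correct asymptotic coverage. As in Hirano et al.\ (2003), estimating the weights supplies the augmentation term. Table 2 compares the requirements of the two estimators.

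\begin{table}[ht]
\caption{Models that must be correct: $\checkmark$ means required and $\times$ means not required. The last two rows rely on A1--A5}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Estimator & $e$ & $\mu_a$ & $\rho$ & $\mu_V$\\ \hline\hline
AAIIW (a) & $\checkmark$ & $\times$ & $\checkmark$ & $\times$\\
AAIIW (b) & $\times$ & $\checkmark$ & $\times$ & $\checkmark$\\
AAIIW (c) & $\times$ & $\checkmark$ & $\checkmark$ & $\times$\\
AAIIW (d) & $\checkmark$ & $\times$ & $\times$ & $\checkmark$\\ \hline
$\hat\theta_a$ & $\times$ & $\times$ & $\checkmark$ & $\times$\\
$\hat\theta_a$ & $\times$ & $\times$ & $\times$ & $\checkmark$\\ \hline
\end{tabular}
\end{table}

The next theorem does not use exogeneity. Treatment may change the drift, the covariance and the decision rate, and $D$ may simply count changes of treatment.

\begin{theorem}\label{std}
Let $d\ge1$ be fixed, and assume A1--A4 and \eqref{visit}. For every known bounded density $\omega$ supported in $\cK$,
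\[
\hat\theta_a(\omega)-\theta_a(\omega)=O_p\{n^{-1/2}(\log n)^C\}.
\]
\end{theorem}

When $d\ge5$, one cannot give up both exogeneity and the known standard population.

\begin{theorem}\label{lower}
Let $\cK=\mathcal X$ be the torus, and let $C_0$ be large enough given $\tau$. There is $c>0$ such that, for every estimator $\check\theta$, some law satisfying A1--A4 gives
\[
{\rm pr}\big(|\check\theta-\theta_1|\ge cn^{-2/d}\big)\ge1/4 .
\]
This holds even if $\rho$ is known.
\end{theorem}

\section{Motivating Example}

Let $K$ be stationary Brownian motion on the torus. First suppose that decisions occur at rate one and assign treatment $1$ with probability $\pi\{K(t)\}$. In the stationary state, the propensity score solves $\frac12\nabla^2e-e+\pi=0$. Every $e$ in a $C^2$ neighbourhood of $1/2$ arises in this way, and $\mu_1$ can be any bounded function. The model of Theorem 1 therefore guarantees at most two derivatives of $e$ and none of $\mu_1$. For $d>4$ this is less than the total of $d/2$ required by the cross-sectional theory.

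Now let the decision rate $\nu$ be arbitrary. Let $I^-$ and $I^+$ indicate that there is no decision in $(t-u,t]$ and in $(t,t+u]$. Given $K(t)=k$, they are independent, and by reversibility they have the same mean $1-z(k)$, where $0\le z\le C_0u$. Weighting by $I^-$ distorts the population by the unknown function $z$. However,
\[
E\{I^-(2-I^+)\mid K(t)=k\}=1-z(k)^2 .
\]
The patient's own future has reduced the distortion from order $u$ to order $u^2$, and $\nu$ was not estimated. Proposition 1 achieves such a cancellation to any required order, with unknown drift and without reversibility.

\section{Discussion}

Multiple robustness offers several chances to specify a model correctly. For confounding, our results show that continuous records can remove the need for such a model. Under A1--A5, neither the number of confounders nor the irregularity of the prescribing rule or of $\mu_a$ changes the first-order behaviour of the estimator relative to \eqref{oracle}.

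The results have clear limits. The confounders must be recorded without error at arbitrarily high frequency, and must form a time-homogeneous diffusion that moves in every direction. This excludes continuous baseline confounders, such as those in the simulations of Coulombe and Yang. One model related to observation is still needed. The constants grow very quickly with $d/\eta$, and the exponent $c$ in Theorem 1 is small, so we do not recommend the estimator for data analysis and report no simulations. We have shown equivalence to \eqref{oracle}, which need not attain the efficiency bound of the smaller model A1--A5. We have not determined the best logarithmic factor in Theorem 2.

A useful next step would be to study low-order corrections, such as the one in \S3, with confounders measured at finite frequency.

\section*{Supplementary material}

The supplementary material follows the references and contains all proofs.
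\begin{itemize}
\item[--] A: Estimates for the transition densities.
\item[--] B: Construction of the weights, and proofs of Propositions 1 and 2.
\item[--] C: Proofs of Theorems 1 and 2.
\item[--] D: Proof of Theorem 3.
\end{itemize}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Athreya, K. B. and Ney, P. (1978). A new approach to the limit theory of recurrent Markov chains. \emph{Trans. Amer. Math. Soc.} 245.

Bally, V. and Kohatsu-Higa, A. (2015). A probabilistic interpretation of the parametrix method. \emph{Ann. Appl. Probab.} 25.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. arXiv preprint.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21.

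Coulombe, J., Moodie, E. E. M. and Platt, R. W. (2021). Weighted regression analysis to correct for informative monitoring times and confounders in longitudinal studies. \emph{Biometrics} 77.

Coulombe, J. and Yang, S. (2023). Quadruply robust estimation of marginal structural models in observational studies subject to covariate-driven observations. arXiv:2304.08987.

Ethier, S. N. and Kurtz, T. G. (1986). \emph{Markov Processes: Characterization and Convergence}. Wiley.

Hirano, K., Imbens, G. W. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. \emph{Econometrica} 71.

Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. \emph{Oper. Res.} 70.

Lin, H., Scharfstein, D. O. and Rosenheck, R. A. (2004). Analysis of longitudinal data with irregular, outcome-dependent follow-up. \emph{J. R. Statist. Soc. B} 66.

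Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

McWeeny, R. (1960). Some recent advances in density matrix theory. \emph{Rev. Mod. Phys.} 32.

Menozzi, S., Pesce, A. and Zhang, X. (2021). Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. \emph{J. Differential Equations} 272. arXiv:2006.07158.

Mou, W. (2025). Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. verw. Gebiete} 43.

Pepe, M. S. and Anderson, G. L. (1994). A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. \emph{Comm. Statist. Simulation Comput.} 23.

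Robins, J. M., Hern\'an, M. A. and Brumback, B. (2000). Marginal structural models and causal inference in epidemiology. \emph{Epidemiology} 11.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statist. Med.} 16.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89.

Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Statist.} 3.

Stroock, D. W. and Varadhan, S. R. S. (1979). \emph{Multidimensional Diffusion Processes}. Springer.

Wang, Z. and van der Laan, M. J. (2026). Higher-order efficient estimators: a review and simulation-based benchmark study. arXiv:2606.01674.

Zhang, M., Joffe, M. M. and Small, D. S. (2011). Causal inference for continuous-time processes when covariates are observed only at discrete times. \emph{Ann. Statist.} 39.
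\par}

\newpage
\section*{Supplementary Material A}
\textbf{Estimates for the transition densities}

\medskip
The martingale problem for $(b_a,\sigma_a)$ is well posed, and remains so after killing at a bounded rate (Stroock and Varadhan, 1979, Ch.~7; Ethier and Kurtz, 1986, \S4.10). Hence, on $\{A(t)=a\}$,
\begin{equation}\label{markov}
E[f\{K(t+s)\}\one\{D(t+s)=D(t)\}\mid\cF_t]=\int q_s^\circ\{K(t),y\}f(y)\,dy .
\end{equation}
Under A5 this holds whatever the value of $A(t)$. It then also holds with the indicator removed and $q$ in place of $q^\circ$. We choose the version of $q^\circ$ so that $e^{-C_0s}q_s\le q_s^\circ\le q_s$ everywhere.

Write $\mathfrak g_s(x)=s^{-d/2}\exp\{-|x|^2/(Cs)\}$. We use the following case of Menozzi et al.\ (2021, Theorem 1.2): for bounded measurable drift and a uniformly elliptic, H\"older diffusion coefficient, $q_s(x,y)$ is continuous in $(x,y)$ and
\begin{equation}\label{upper}
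q_s(x,y)\le C\mathfrak g_s(y-x)\qquad(0<s\le1).
\end{equation}
Let $\varphi_s^y$ be the $N\{0,s\Sigma_a(y)\}$ density.

\begin{lemma}\label{heat}
Under A1, for $q^*\in\{q,q^\circ\}$ and $0<s\le1$,
\[
|q_s^*(x,y)-\varphi_s^y(y-x)|\le Cs^{\eta/2}\mathfrak g_s(y-x).
\]
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the generator, and let $\mathcal L^y$ be the generator with zero drift and constant covariance $\Sigma_a(y)$. Apply It\^o's formula to $\varphi^y_{s-r+\epsilon}\{y-K(r)\}$ over $0\le r\le s$, take expectations, and let $\epsilon\downarrow0$. This gives
\[
q_s(x,y)-\varphi^y_s(y-x)=\int_0^s\!\!\int q_r(x,z)\,(\mathcal L-\mathcal L^y)\varphi^y_{s-r}(y-\cdot)(z)\,dz\,dr .
\]
The last factor is bounded by $C\{|z-y|^\eta(s-r)^{-1}+(s-r)^{-1/2}\}\mathfrak g_{s-r}(y-z)$, and hence by $C(s-r)^{\eta/2-1}\mathfrak g_{s-r}(y-z)$ after enlarging $C$. Now use \eqref{upper}, convolve the Gaussians and integrate in $r$. The bound for $q^\circ$ follows from $0\le q_s-q_s^\circ\le C_0sq_s$.
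\end{proof}

On the torus, \eqref{upper} and Lemma \ref{heat} follow by periodization, with $y-x$ read as a shortest representative.

\begin{lemma}\label{holder}
Under A1, A2 and A5, $p_t(k)$ and $p_{a,t}(k)$ have versions that are H\"older of order $\eta/2$, with constant $C$, for the distance $|t-t'|^{1/2}+|k-k'|$ on $[3\tau_0/4,\tau]\times\mathcal X$.
\end{lemma}

\begin{proof}
Let $t\le t'$, and let $\epsilon$ be a small power of $1/2$ that is at least the distance between $(t,k)$ and $(t',k')$. By \eqref{markov} and A5, the subdensity of $K(t')$ on the event of a decision in $(t-\epsilon,t']$ is at most $C\epsilon$. Lemma \ref{heat} therefore gives, almost everywhere,
\[
p_{a,t'}(k')=\int p_{a,t-\epsilon}(x)\varphi^{k'}_{t'-t+\epsilon}(k'-x)\,dx+O(\epsilon^{\eta/2}).
\]
The same holds at $(t,k)$. The two Gaussian densities differ by at most $C(\epsilon^{1/2}+\epsilon^\eta)$ in $L^1(dx)$, and $p_{a,t-\epsilon}\le C_0$. Finally, $p_t=p_{0,t}+p_{1,t}$.
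\end{proof}

\section*{Supplementary Material B}
\textbf{Construction of the weights, and proofs of Propositions 1 and 2}

\medskip
The construction has three steps. We first reweight the path so that it regenerates inside each ball $B_j$. We then show that a regeneration allows certain unknown numbers to be multiplied into the mean of a weight, without changing the subsequent evolution. Finally, we show that the fine structure of the density at $k$ is such a number, and so is its reciprocal.

Fix $k\in\cK$ and write $\varphi_s=\varphi_s^k$. An object is \emph{known} if it depends only on $n$, $d$, $\eta$, $k$ and $\Sigma_a(k)$. All known objects below are explicit measurable functions of these, and all bounds are uniform in $k$ and in the law of the data. Put $\eps_j=s_j^{\eta/2}$ and $\eps=\eps_0$. By \eqref{scales}, $\eps^m\le n^{-2}$ and $\eps_J\le n^{-2}$. We call a quantity \emph{negligible} if it is $\Ot(n^{-2})$, and write $\doteq$ for equality up to a negligible error. Note that $\exp\{-(\log n)^2/C\}$ is smaller than every power of $1/n$.

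\subsection*{B.1 Kernels that can be read from a record}

For a kernel $T(x,y)$, write $Tf(x)=\int T(x,y)f(y)dy$ and $fT(y)=\int f(x)T(x,y)dx$. Products of kernels are compositions, and a function placed inside a product acts by multiplication. We use the submultiplicative norm
\[
\|T\|=\max\Big\{\sup_x\int|T(x,y)|\,dy,\ \sup_y\int|T(x,y)|\,dx\Big\}.
\]
A \emph{word} is a kernel
\[
T(x_0,x_l)=\int w(x_0,\dots,x_l)\prod_{i=1}^lq^{(i)}_{t_i}(x_{i-1},x_i)\,dx_1\cdots dx_{l-1},
\]
where $w$ and the times $t_i\le r_0^2$ are known, and $1\le l=\Ot(1)$. Each $q^{(i)}$ is $q^\circ$ or, only when A5 is assumed, $q$. The \emph{reading} of the word from time $t$ is
\[
w\{K(t),K(t+t_1),\dots,K(t+t_1+\dots+t_l)\},
\]
multiplied by the indicator that no decision occurs during the steps of type $q^\circ$. Its \emph{cost} is $\sup|w|$.

A \emph{readable} kernel is a sum of words, or an integral of words against a known measure. Its reading and its cost are the corresponding sums or integrals. The words may have different durations, each of which is $\Ot(s_0)$. A reading is bounded by its cost. By \eqref{markov} and time homogeneity,
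\begin{equation}\label{read}
E(\text{reading of $T$ from time }t\mid\cF_t)=(T1)\{K(t)\}
\end{equation}
on $\{A(t)=a\}$, and everywhere under A5. Lemma \ref{heat} gives $\|q_s\|\le1+Cs^{\eta/2}$, so the norm of a readable kernel is at most twice its cost.

Call a kernel \emph{accessible} if it is within negligible norm of a readable kernel of cost $\Ot(1)$. By its reading we mean the reading of that readable kernel. Accessibility is preserved by
\begin{itemize}
\item products of a bounded number of factors;
\item sums and integrals against known signed measures of total variation $\Ot(1)$;
\item pointwise multiplication by a known function of $(x,y)$ that is $\Ot(1)$.
\end{itemize}
Here ``bounded'' means bounded in terms of $d$ and $\eta$. We nest these operations only a bounded number of times.

\subsection*{B.2 Regeneration}

Lemma \ref{heat} and the H\"older continuity of $\Sigma_a$ give
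\begin{equation}\label{near}
q_s^*(x,y)=\varphi_s(y-x)+\Ot(\eps_j/|B_j|)\qquad(x,y\in B_j,\ s\in\{s_j,r_j^2\}).
\end{equation}
For $0\le j\le J$, define
\[
M_j(x,y)=\frac{\one_{B_j}(x)\one_{B_j}(y)}{|B_j|\,\varphi_{r_j^2}(y-x)}\,q^\circ_{r_j^2}(x,y).
\]
This is a word of cost at most $C$, and $|B_j|M_j=1+\Ot(\eps_j)$ on $B_j\times B_j$.

\begin{lemma}\label{units}
There are functions $\phi_j,\ell_j$ $(0\le j\le J)$, equal to $1+\Ot(\eps)$ on $B_j$ and to zero elsewhere, such that the kernels
\[
\Pi_{ij}(x,y)=\phi_i(x)\ell_j(y)/|B_j|
\]
have the following properties:
\begin{itemize}
\item[(i)] $\Pi_{ij}\Pi_{jl}=\Pi_{il}$, and $\Pi_{jj}$ commutes with $M_j$;
\item[(ii)] $\phi_j(x)\ell_j(y)=1+\Ot(\eps_j)$ on $B_j\times B_j$, and in particular $\phi_J(k)\ell_J(k)\doteq1$;
\item[(iii)] $\Pi_{ij}$ is accessible when $|i-j|\le m$.
\end{itemize}
\end{lemma}

\begin{proof}
Bounded kernels on $B_j\times B_j$ form a Banach algebra with norm $|B_j|\sup|T|$, which dominates $\|T\|$. Start from $T_0=M_j$, and put $T_{i+1}=3T_i^2-2T_i^3$ and $\Lambda_i=T_i^2-T_i$. Then
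\[
T_{i+1}-T_i=\Lambda_i-2T_i\Lambda_i,\qquad \Lambda_{i+1}=4\Lambda_i^3-3\Lambda_i^2,
\]
and $\Lambda_0$ has norm $\Ot(\eps_j)$. Thus $T_i$ converges to an idempotent $\Pi$ that commutes with $M_j$, and $T_i-\Pi$ has norm $\Ot(\eps_j^{2^i})$ for each fixed $i$. Choosing $2^i\ge m$ shows that $\Pi$ is accessible.

The idempotent $\Pi$ is within $\Ot(\eps_j)$ of the constant kernel $1/|B_j|$. If a bounded function $f$ satisfies $\Pi f=f$ and $\int f=0$, then $\sup|f|\le\Ot(\eps_j)\sup|f|$, so $f=0$. The range of $\Pi$ is therefore spanned by $\phi_j=\Pi1$. Each column of $\Pi$ lies in this range, because $\Pi^2=\Pi$. Hence $\Pi(x,y)=\phi_j(x)\ell_j(y)/|B_j|$, with both factors $1+\Ot(\eps_j)$ and $\int\ell_j\phi_j=|B_j|$. This proves (i) and (ii).

For $j=0,1,\dots$ in turn, multiply $\phi_{j+1}$ by a constant and divide $\ell_{j+1}$ by the same constant, so that $\int\ell_j\phi_{j+1}=|B_{j+1}|$. Properties (i) and (ii) are unchanged. Since $J=O(\log n)$, all the functions remain $1+\Ot(\eps)$ on their balls. Now
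\[
\Pi_{jj}\Pi_{j+1,j+1}=2^{-d/2}\Pi_{j,j+1},\qquad \Pi_{j+1,j+1}\Pi_{jj}=c_j\Pi_{j+1,j},
\]
where $c_j=\int\ell_{j+1}\phi_j/|B_{j+1}|=1+\Ot(\eps)$ is unknown. So $\Pi_{j,j+1}$ and $c_j\Pi_{j+1,j}$ are accessible, and so is their product $c_j\Pi_{jj}$. It follows that
\[
c_j\Pi_{j+1,j}\sum_{l=0}^{m-1}(1-c_j)^l\,\Pi_{jj}=\{1-(1-c_j)^m\}\Pi_{j+1,j}\doteq\Pi_{j+1,j}
\]
is accessible. Products of at most $m$ such kernels give (iii).
\end{proof}

\subsection*{B.3 Multiplying by an unknown number}

A number $\lambda$, which may depend on the unknown law, is \emph{local at level $j$} if $\lambda\Pi_{jj}$ is accessible. Such a number is $\Ot(1)$. It is also local at any level $i$ with $|i-j|\le m$, since $\Pi_{ij}(\lambda\Pi_{jj})\Pi_{ji}=\lambda\Pi_{ii}$.

Let $T$ be an accessible kernel, or multiplication by a known function that is $\Ot(1)$. If $|i-j|\le m$, then
\begin{equation}\label{loop}
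\lambda=|B_i|^{-1}\int\ell_i\,(T\phi_j)\quad\text{is local at level }i,
\end{equation}
because $\Pi_{ii}T\Pi_{ji}=\lambda\Pi_{ii}$.

A number is \emph{admissible} if, up to a negligible error, it is an integral of products of boundedly many local numbers against a known signed measure of total variation $\Ot(1)$. The factors of a product may be local at different levels. Sums and products of admissible numbers are admissible. If $\lambda=1+\Ot(\eps)$ is admissible, then so is $1/\lambda\doteq\sum_{l<m}(1-\lambda)^l$.

Fix a type $q^*$, which is $q^\circ$ or, under A5, either $q^\circ$ or $q$. For $1\le j\le J$, let $Q_j$ be the restriction of $q^*_{s_j}$ to $B_j\times B_j$. A product of consecutive $Q_j$, in either order, is a word of cost at most one. With $2B_j$ the concentric ball of radius $2r_j$, put
\[
G_j(x,z)=\one_{B_j}(x)\varphi_{s_j/2}(z-x)\one_{2B_j}(z),\qquad P_j=G_jG_j^{\rm T},
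\]
\[
R_j(x,y)=\phi_j(x)P_j(x,y)\ell_j(y),\qquad \Delta_j=Q_j-R_j .
\]
The kernel $P_j$ is known and symmetric, and $\|P_j\|\le1$. On $B_j\times B_j$ it differs from $\varphi_{s_j}(y-x)$ by at most $Cs_j^{-d/2}\exp\{-(\log n)^2/C\}$. By \eqref{near} and Lemma \ref{units}(ii),
\begin{equation}\label{delta}
\sup|\Delta_j|=\Ot(\eps_j/|B_j|),\qquad\|\Delta_j\|=\Ot(\eps_j),\qquad\|R_j\|\le1+\Ot(\eps).
\end{equation}
The kernel $R_j$ is the pointwise product of $\Pi_{jj}$ and the known function $|B_j|P_j=\Ot(1)$. Hence $R_j$ and $\Delta_j$ are accessible. So is $\lambda R_j$, whenever $\lambda$ is a product of boundedly many numbers that are local at levels within $m$ of $j$.

\begin{lemma}\label{insert}
If $\lambda$ is admissible, then $\lambda\,Q_JQ_{J-1}\cdots Q_1$ is accessible.
\end{lemma}

\begin{proof}
It is enough to treat a product $\lambda$ of boundedly many local numbers. For each factor, choose a block of $m$ consecutive levels in $\{1,\dots,J\}$, all within $m$ of the level of that factor. Expand $Q_j=R_j+\Delta_j$ for $j$ in the union of the blocks, and leave the other $Q_j$ unchanged. This produces boundedly many terms.

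By \eqref{delta}, terms with at least $m$ factors $\Delta_j$ are negligible. In every other term, each block contains some $R_j$. Attach each factor of $\lambda$ to an $R_j$ in its block. The term is then a product of boundedly many accessible kernels, when each run of unexpanded $Q_j$ is counted as one word.
\end{proof}

For $0\le i\le m$ and a known function $f=\Ot(1)$, define
\[
\Gamma_i^+(f)=\frac{\{Q_J\cdots Q_{i+1}(\phi_if)\}(k)}{\phi_J(k)},\qquad
\Gamma_i^-(f)=\frac{\{(f\ell_i)Q_{i+1}\cdots Q_J\}(k)}{\ell_J(k)} .
\]
These numbers describe all the scales finer than $r_i$.

\begin{lemma}\label{chain}
The numbers $\Gamma_i^\pm(f)$ are admissible, and $\Gamma_i^\pm(1)=1+\Ot(\eps)$.
\end{lemma}

\begin{proof}
Consider $\Gamma_i^+(f)$ and expand every $Q_j=R_j+\Delta_j$. The contribution of $\Delta_J$ is negligible. Since $J=O(\log n)$, the terms with at least $m$ factors $\Delta_j$ contribute at most
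\[
\Ot(1)\sum_{l\ge m}\binom Jl\Ot(\eps)^l\{1+\Ot(\eps)\}^J=\Ot(\eps^m)
\]
in total. There remain $\Ot(1)$ terms, each of the form
\begin{equation}\label{term}
(P_{j_1}C_1P_{j_2}C_2\cdots P_{j_l}C_lf)(k),\qquad C_\alpha=\ell_{j_\alpha}\Delta_{j_\alpha-1}\cdots\Delta_{j_{\alpha+1}+1}\phi_{j_{\alpha+1}} .
\end{equation}
Here $J=j_1>\dots>j_{l+1}=i$, consecutive indices differ by at most $m$, and fewer than $m$ of the $C_\alpha$ contain a factor $\Delta$.

Each other $C_\alpha$ is multiplication by a function $\ell_j\phi_{j-1}$. This equals $1+\Ot(\eps)$ on $B_j$, and only its values there matter, because it follows $P_j$. Write it as $1+(\ell_j\phi_{j-1}-1)$ and expand. As above, terms with at least $m$ differences are negligible. Expand the remaining differences again. We obtain a signed sum of $\Ot(1)$ terms \eqref{term}, in each of which all but at most $2m$ of the $C_\alpha$ have been replaced by the identity.

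Substituting $P_j=G_jG_j^{\rm T}$ writes such a term as
\[
\int G_J(k,z_1)\prod_{\alpha=1}^{l-1}(G_{j_\alpha}^{\rm T}C_\alpha G_{j_{\alpha+1}})(z_\alpha,z_{\alpha+1})\cdot(G_{j_l}^{\rm T}C_lf)(z_l)\,dz_1\cdots dz_l .
\]
If $C_\alpha$ is the identity, the corresponding kernel is known and nonnegative, and integrates to at most one in $z_{\alpha+1}$. Otherwise, write it as the uniform density on $2B_{j_{\alpha+1}}$ times
\[
|2B_{j_{\alpha+1}}|\,(G_{j_\alpha}^{\rm T}C_\alpha G_{j_{\alpha+1}})(z_\alpha,z_{\alpha+1}).
\]
This number is local by \eqref{loop}, since $|B_j|G_j(\cdot,z)$ is known and $\Ot(1)$. In the same way, the last factor is either local, or known and $\Ot(1)$. Integrating the known factors in the order $z_l,\dots,z_1$ shows that they define a measure of total variation $\Ot(1)$. Thus $\Gamma_i^+(f)$ is admissible.

For $\Gamma_i^-(f)$, read the product starting from its right end. The $P_j$ are symmetric, the norm is invariant under transposition, and the factors between successive $P_j$ again have the form $\ell\,\Delta\cdots\Delta\,\phi$ required by \eqref{loop}. The same argument therefore applies.

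Finally, replacing every $Q_j$ by $P_j$, and every $\phi_j$ and $\ell_j$ by $\one_{B_j}$, changes $\Gamma_i^\pm(1)$ by $\Ot(\eps)$. The result is $(P_J\cdots P_{i+1}1)(k)$. This is the probability that a Gaussian walk from $k$, with step durations $s_J,\dots,s_{i+1}$, has the midpoint of step $j$ in $2B_j$ and its endpoint in $B_j$ for every $j$. The time elapsed by the end of step $j$ is at most $2s_j$. The probability is therefore at least $1-CJ\exp\{-(\log n)^2/C\}$.
\end{proof}

\subsection*{B.4 Proof of Proposition 1}

We prove a stronger statement. For each admissible $\lambda=\lambda(k)$ there is a statistic $X_\lambda(t)=\Ot(1)$, zero unless $A(t)=a$, such that
\begin{equation}\label{Xl}
\text{the density of }X_\lambda(t)\text{ at }k\in\cK\text{ is }\vartheta(t,k)\lambda(k)+\Ot(n^{-2}).
\end{equation}
The proposition is the case $\lambda=1$. In this subsection $Q_j$ and $\Gamma_0^\pm$ have type $q^\circ$, and $p=p_{a,t-v}$.

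Let $\Theta(t,k)$ be $|B_0|^{-1}\one\{A(t-v)=a\}$ times the reading of the word $M_0^m$ from time $t-v$. It satisfies the stated bound, and
\[
\vartheta=|B_0|^{-1}\int pM_0^m=\{1+\Ot(\eps)\}\,|B_0|^{-1}\int_{B_0}p\ge1/(2C_0).
\]
Since $\Pi_{00}$ is idempotent and commutes with $M_0$,
\[
M_0^m-M_0^m\Pi_{00}=(M_0-M_0\Pi_{00})^m\doteq0 .
\]
Hence $pM_0^m\doteq c_*\ell_0$ uniformly on $B_0$ for some bounded number $c_*$. With $\bar\ell=\int\ell_0/|B_0|$, this gives $\vartheta\doteq c_*\bar\ell$.

By Lemma \ref{chain}, the number $\lambda'=\lambda/\{\Gamma_0^-(1)\Gamma_0^+(1)\}$ is admissible. Define $X_\lambda(t)$ as the product of the following three factors, with the centre $k$ set equal to $K(t)$:
\begin{itemize}
\item the indicator $\one\{A(t-v)=a\}$;
\item the reading from time $t-v$ of the single word $M_0^mQ_1\cdots Q_J$, which ends at time $t$;
\item the reading from time $t$ of $\lambda'Q_J\cdots Q_1\Pi_{00}$, which is accessible by Lemmas \ref{units} and \ref{insert}.
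\end{itemize}
The product is $\Ot(1)$. It vanishes unless $A(t)=a$, because the second factor excludes decisions in $(t-v,t]$.

Integrate the first two factors over the past positions, holding $K(t)=k$ fixed. By \eqref{markov}, their product has density
\[
(pM_0^mQ_1\cdots Q_J)(k)\doteq c_*\,\ell_J(k)\Gamma_0^-(1).
\]
By \eqref{read}, the conditional mean of the third factor given $\cF_t$ is, up to a negligible error,
\[
\lambda'(Q_J\cdots Q_1\Pi_{00}1)(k)=\lambda'\,\bar\ell\,\phi_J(k)\Gamma_0^+(1).
\]
Multiplying the two expressions gives $c_*\bar\ell\,\lambda\,\phi_J(k)\ell_J(k)\doteq\vartheta\lambda$. This proves \eqref{Xl}. \qed

\subsection*{B.5 Proof of Proposition 2}

Under A5 both types are available. In this subsection, starred kernels and numbers have type $q^*\in\{q,q^\circ\}$, and unstarred $Q_j$, $\Delta_j$ and $\Gamma_j^+$ have type $q$.

By the Chapman--Kolmogorov equation and \eqref{upper}, for almost every $(x,k)$,
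\[
0\le q_u^*(x,k)-(Q_1^*\cdots Q_J^*)(x,k)\le\sum_{j=1}^J\sup_{y\notin B_j}q_{s_j+\dots+s_J}(y,k)\doteq0 .
\]
The bound \eqref{upper} also gives $(Q_J\cdots Q_11)(k)\doteq1$, since $q$ conserves mass.

Put $g_{iz}=|B_i|G_i(\cdot,z)=\Ot(1)$, so that
\[
R_i(x,y)=|B_i|^{-2}\int_{2B_i}(\phi_ig_{iz})(x)\,(g_{iz}\ell_i)(y)\,dz .
\]
We have the exact identity
\[
Q_1^*\cdots Q_J^*=\sum_{i=1}^m\Delta_1^*\cdots\Delta_{i-1}^*R_iQ_{i+1}^*\cdots Q_J^*+\Delta_1^*\cdots\Delta_m^*Q_{m+1}^*\cdots Q_J^* .
\]
By \eqref{delta}, its last term is $\Ot(\eps^m/|B_1|)=\Ot(n^{-1})$ pointwise. This identity and its mirror image give
\begin{align*}
q_u^*(x,k)&=\ell_J(k)\sum_{i=1}^m|B_i|^{-2}\int_{2B_i}\{\Delta_1^*\cdots\Delta_{i-1}^*(\phi_ig_{iz})\}(x)\,\Gamma_i^{*-}(g_{iz})\,dz+\Ot(n^{-1}),\\
1&\doteq\phi_J(k)\sum_{j=1}^m|B_j|^{-2}\int_{2B_j}\Gamma_j^+(g_{jz'})\Big\{\int g_{jz'}\ell_j\,(\Delta_{j-1}\cdots\Delta_11)\Big\}\,dz' .
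\end{align*}
Multiply the two lines and use $\phi_J(k)\ell_J(k)\doteq1$. With $\xi=(i,j,z,z')$, the result is
\begin{equation}\label{transfer}
q_u^*(x,k)=\int(T_\xi^*1)(x)\,\lambda_\xi^*\,\varpi(d\xi)+\Ot(n^{-1}),
\end{equation}
where
\[
T_\xi^*=\Delta_1^*\cdots\Delta_{i-1}^*\,g_{iz}\,\Pi_{ij}\,g_{jz'}\,\Delta_{j-1}\cdots\Delta_1,\qquad
\lambda_\xi^*=\Gamma_i^{*-}(g_{iz})\Gamma_j^+(g_{jz'}).
\]
The known measure $\varpi$ is $|B_i|^{-2}|B_j|^{-1}dz\,dz'$ on $2B_i\times2B_j$, summed over $i,j\le m$. Its mass is at most $C/|B_1|$. The kernel $T_\xi^*$ is accessible and vanishes for $x\notin B_1$, and $\lambda_\xi^*$ is admissible.

Let $\Upsilon_\xi^*$ be the reading of $T_\xi^*$ on the record $O'$ from time $t-u$, multiplied by $\one\{K'(t-u)\in B_1\}$. Define
\[
H^*(t)=\int X_{\lambda_\xi^*}(t)\,\Upsilon_\xi^*\,\varpi(d\xi)\quad\text{at }k=K(t),\qquad
\kappa^*(t,k)=\int\lambda_\xi^*\,\Upsilon_\xi^*\,\varpi(d\xi),
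\]
where $X_{\lambda_\xi^*}(t)$ is computed on $O$. Part (ii) follows from \eqref{Xl}, \eqref{read} and \eqref{transfer}. The bounds and supports in part (i) follow from the definition.

The two types lead to the same list of known weights and step durations, because no choice in B.3--B.5 depends on the type. They differ only in which steps carry an indicator of no decision. Hence $H=H^\circ$ when neither record has a decision in the period used. \qed

\section*{Supplementary Material C}
\textbf{Proofs of Theorems 1 and 2}

\medskip
We work with one rotation of the folds. A double integral is over $\cT\times\cK$.

\subsection*{C.1 Three preliminary bounds}

Put $\delta=(\rho/\hat\rho-1)(\mu_V-\hat\mu_V)$, so that $\|\delta\|_\gamma=O_p(n^{-1/2})$. Let $w(t)$ be a bounded function of $t$, $A(t)$ and the paths of $K$ and $D$, vanishing unless $A(t)=a$ and $K(t)\in\cK$. Given the other folds, all our weights have this form. Indeed, they use an earlier treatment value of the patient only when no decision has occurred since.

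Let $g_w(t,\cdot)$ be the density of $w(t)$. Assumption A4 gives
\[
E\int w\,dZ=E\int w(\mu_V+\delta)\,dt=E\int w(Y+\delta)\,dt .
\]
By A3,
\begin{equation}\label{mean}
E\int_\cT w\,dZ=\iint\mu_ag_w+E\int_\cT w\delta\,dt .
\end{equation}

Next let $S=\int_\cT|w|(dt+dN)$. Then $ES\le C\|w\|_1$ and $ES^3\le C\sup|w|^3$. Since $ES^2\le(ES)^{1/2}(ES^3)^{1/2}$,
\begin{equation}\label{var}
E\Big(\int_\cT w\,dZ\Big)^2\le C\,ES^2\le C\sup|w|^{3/2}\,\|w\|_1^{1/2}.
\end{equation}

Finally, let $h(t,k)$ be bounded by a constant and independent of the second fold. We claim that
\begin{equation}\label{ratio}
\iint h\,(\vartheta/\hat\vartheta-1)=O_p\Big\{n^{-1/2}\Big(\iint h^2\Big)^{1/2}+n^{-7/8}\Big\}.
\end{equation}
Let $\bar\vartheta$ be the untruncated mean of $\Theta$. Then $E(\bar\vartheta-\vartheta)^2\le C/(n|B_0|)\le Cn^{-7/8}$. Since $1/(2C_0)\le\vartheta\le C$,
\[
|\vartheta/\hat\vartheta-1+(\bar\vartheta-\vartheta)/\vartheta|\le C(\bar\vartheta-\vartheta)^2 .
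\]
The integral of the linear term is a centred mean of independent copies of $\iint h\Theta/\vartheta$. The bound on $\Theta$ gives $\int\Theta(t,k)dk\le C$. By the Cauchy--Schwarz inequality, each copy has second moment at most $CE\iint h^2\Theta\le C\iint h^2$. This proves \eqref{ratio}.

\subsection*{C.2 Proof of Theorem 1}

The numerator and denominator of $\hat e$, as sample means divided by $|B_0|$, have variance $O(n^{-7/8})$. By Lemma \ref{holder}, their biases are $O(r_0^{\eta/2})$. Thus
\[
\iint(\hat e-e)^2=O_p(n^{-c}).
\]
Also, $I(t)=\one\{A(t)=a\}$ unless a decision occurs in $(t-u,t]$. Hence
\begin{equation}\label{base}
\|\chi I/\hat e-W_0\|_1=O_p(n^{-c}).
\end{equation}
The density of $I(t)$ is $p^\circ_t=p_{a,t-u}q_u^\circ=p_{a,t}+O(u)$. Therefore $h=p_t-p^\circ_t/\hat e$ is bounded, and $\iint h^2=O_p(n^{-c})$.

Condition on the first two folds, and write $E$ and $E'$ for expectation over $O$ and over $O'$. The part of the estimator that involves $F$ is a two-sample $U$-statistic with kernel
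\[
\Phi(O,O')=\int_\cT\chi F\hat\vartheta^{-1}\,dZ .
\]
By \eqref{var}, this kernel has second moment $\Ot(n^{1/4})$. The degenerate part of its Hoeffding decomposition therefore has variance $\Ot(n^{-7/4})$. With $\bar W=\chi(I/\hat e+E'F/\hat\vartheta)$ and $\Psi(O')=E\Phi(O,O')$, the estimator from this rotation equals
\begin{equation}\label{hoeff}
E_n\int_\cT\bar W\,dZ+(E_n'-E')\Psi+O_p(n^{-3/4}).
\end{equation}
We show that the two terms reproduce the two terms of \eqref{oracle}.

\medskip\noindent\emph{The first term.} Put $W_1=\bar W-W_0$. Since $p_{t-u}\le C_0$, Proposition 2(i) gives $E'(|H|+|H^\circ|)=\Ot(1)$, and so $W_1=\Ot(1)$. Write
\[
F=\Big[1-\frac{\one\{A'(t-u)=a\}}{\hat e}\Big]H+\frac{\one\{A'(t-u)=a\}}{\hat e}(H-H^\circ).
\]
Under A5, the conditional mean of $H$ given $O$ and $\cF'_{t-u}$ depends on $O'$ only through $K'(t-u)$. In the $E'$-mean of the first summand, we may therefore replace the indicator by $e\{t-u,K'(t-u)\}$. Where $H\ne0$, this differs from $e\{t,K(t)\}$ by $O(n^{-c})$, by Lemma \ref{holder} and A2. So that mean is $\Ot(|\hat e-e|+n^{-c})$.

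The $E'$-mean of the second summand is $\Ot(U)$ if $O$ has no decision in $[t-U,t+U]$. Otherwise it is $\Ot(1)$, and this happens with probability at most $2C_0U$. Together with \eqref{base}, these bounds give
\[
\|W_1\|_1=O_p(n^{-c}).
\]
By \eqref{var}, $E_n\int W_1dZ$ has conditional variance $O_p(n^{-1-c})$.

For its conditional mean, define
\[
\zeta(t,k)=\kappa(t,k)-\one\{A'(t-u)=a\}\,\kappa^\circ(t,k)/\hat e(t,k).
\]
By Proposition 2(ii), $F(t)$ has density $\vartheta\zeta+\Ot(n^{-1})$ for fixed $O'$, and $E'\zeta=h+\Ot(n^{-1})$. Up to $\Ot(n^{-1})$, the density of $W_1(t)$ on $\cK$ is thus
\[
p^\circ_t/\hat e+h\vartheta/\hat\vartheta-p_t=h\,(\vartheta/\hat\vartheta-1).
\]
Apply \eqref{mean}. Its first term is $O_p(n^{-1/2-c})$, by \eqref{ratio} applied to $\mu_ah$. By H\"older's inequality, its second term is at most
\[
\sup|W_1|^{1/\gamma}\,\|W_1\|_1^{1-1/\gamma}\,\|\delta\|_\gamma=O_p(n^{-1/2-c}).
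\]
Hence the first term of \eqref{hoeff} is $E_n\int W_0\,dZ+O_p(n^{-1/2-c})$.

\medskip\noindent\emph{The second term.} Let $\Psi_0=\int_\cT(\chi-W_0)\mu_a\,dt$, evaluated on $O'$. It has mean zero. We show that $E'(\Psi-\Psi_0)^2=O_p(n^{-c})$. By \eqref{mean}, uniformly in $O'$,
\[
\Psi=\iint\mu_a\,\zeta\,\vartheta/\hat\vartheta+\Ot(n^{-1}+n^{1/8}\|\delta\|_1).
\]
Proposition 2(ii) gives $\int|\zeta(t,k)|dk=\Ot(1)$ and $E'|\zeta(t,k)|=\Ot(1)$. By the Cauchy--Schwarz inequality, replacing $\vartheta/\hat\vartheta$ by one causes an error with mean square
\[
\Ot(1)\iint(\vartheta/\hat\vartheta-1)^2=O_p(n^{-c}).
\]
Now put
\[
\psi(t)=\int_\cK\mu_a(t,k)\zeta(t,k)\,dk-\chi\mu_a\{1-I(t)/\hat e\},
\]
with the last term evaluated on $O'$. Then $\psi(t)=\Ot(1)$, and $\psi(t)$ is $\cF'_{t+U}$-measurable. By Proposition 2(ii) and \eqref{markov}, both of its terms have conditional mean
\[
\int_\cK\mu_a(t,k)\Big[q_u\{K'(t-u),k\}-\frac{\one\{A'(t-u)=a\}}{\hat e(t,k)}\,q_u^\circ\{K'(t-u),k\}\Big]dk
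\]
given $\cF'_{t-u}$, up to $\Ot(n^{-1})$. Therefore $E'\{\psi(t)\psi(t')\}=\Ot(n^{-1})$ when $|t-t'|>u+U$, and
\[
E'\Big(\int_\cT\psi\,dt\Big)^2=\Ot(u+U+n^{-1})=O(n^{-c}).
\]
Finally, \eqref{base} and boundedness allow $\chi I/\hat e$ to be replaced by $W_0$. So $E'(\Psi-\Psi_0)^2=O_p(n^{-c})$, and the second term of \eqref{hoeff} is $E_n'\Psi_0+O_p(n^{-1/2-c})$.

\medskip\noindent\emph{Conclusion.} Each fold serves once as the third fold and once as the fourth. Averaging over the rotations gives $\hat\theta_a=\tilde\theta_a+O_p(n^{-1/2-c})$. By \eqref{mean} and \eqref{var}, each rotation of $\tilde\theta_a$ has conditional bias $O(\|\delta\|_1)$ and conditional variance $O(1/n)$. Hence $\tilde\theta_a-\theta_a=O_p(n^{-1/2})$.

Under the additional conditions, replace $(\hat\rho,\hat\mu_V)$ by $(\rho,\mu_V)$ in \eqref{oracle}. One patient's contribution changes by at most
\[
C\int_\cT(|\hat\rho-\rho|+|\hat\mu_V-\mu_V|)(dt+dN).
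\]
The argument for \eqref{var} shows that this has conditional second moment $o_p(1)$. The conditional mean of the change is $O(\|\delta\|_1)=o_p(n^{-1/2})$. This proves asymptotic linearity. \qed

\subsection*{C.3 Proof of Theorem 2}

Condition on the first two folds. By Proposition 1, $W_\omega(t)=\Ot(1)$, and its density is $\omega\vartheta/\hat\vartheta+\Ot(n^{-2})$. By \eqref{var}, the estimator has conditional variance $\Ot(1/n)$. By \eqref{mean}, its conditional bias is
\[
\iint\omega\mu_a(\vartheta/\hat\vartheta-1)+\Ot(n^{-2}+\|\delta\|_1).
\]
The result follows from \eqref{ratio} and \eqref{visit}. \qed

\section*{Supplementary Material D}
\textbf{Proof of Theorem 3}

\medskip
We compare two mixtures over random signs, as in Robins et al.\ (2009). Let $M=\lceil n^{2/d}\rceil$, and divide the torus into $M^d$ cubes of side $1/M$. Take a nonzero smooth function $f$, compactly supported in $(0,1)^d$, with $\int f=0$, $|f|\le1$ and $|\nabla f|\le1$. For $\xi\in\{-1,1\}^{M^d}$, let $f_\xi$ equal $\xi_j$ times the rescaled copy of $f$ on cube $j$. Fix a small $\alpha\le1/2$, and put $p_\xi=1+\alpha f_\xi/M$.

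Define laws $P_{\xi,+}$ and $P_{\xi,-}$ as follows. There are no decisions, $A$ is a fair coin, $\sigma_a$ is the identity and $V=(A,K)$. If $A=1$, then $K$ is stationary Brownian motion. If $A=0$, it is the stationary diffusion with the bounded drift $b_\xi=\frac12\nabla\log p_\xi$, whose invariant density is $p_\xi$. Let $Y^0=0$. Using an independent uniform variable, generate $Y^1(t)\in\{-1,1\}$ with conditional mean $\pm\alpha f_\xi\{K(t)\}$. Each patient has one visit, at an independent uniform time, so that $\rho=1/\tau$. Assumptions A1--A4 hold, and
\begin{equation}\label{sep}
\theta_1=\pm\alpha\int f_\xi\,\frac{1+p_\xi}{2}=\pm\frac{\alpha^2}{2M}\int f^2 .
\end{equation}

Let $\bar P_\pm$ be the law of the sample when $\xi$ is uniform. Let $\bar P_0$ be the same law with the outcomes of treated patients replaced by independent fair signs. The three laws agree on the treatments, paths and visit times. Condition on these.

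By Girsanov's theorem, the likelihood of an untreated path is
\[
p_\xi\{K(0)\}\exp\Big\{\int b_\xi(K)^{\rm T}dK-\frac12\int|b_\xi(K)|^2dt\Big\}.
\]
This factorizes over the cubes, so the $\xi_j$ are conditionally independent. Call their conditional means $m_j$. Changing one sign changes the law of an untreated path by at most $CM^{-d}$ in Kullback--Leibler divergence. By convexity, the mutual information between $\xi_j$ and the paths, given the treatments, is at most $CnM^{-d}$. Pinsker's inequality then gives
\[
E(m_j^2\mid\text{treatments})\le CnM^{-d}.
\]

Let $n_j$ be the number of treated patients who are in cube $j$ at their visit, and let $f_i^2\le1$ be the value of $f_\xi^2$ at the visit of patient $i$. Under $\bar P_0$, the conditional likelihood ratio of the outcomes has second moment
\[
\prod_jE\prod_{i\text{ in cube }j}(1+\alpha^2f_i^2\xi_j\xi_j'),
\]
where $\xi_j$ and $\xi_j'$ are independent draws from the conditional law. The logarithm of factor $j$ is at most $\alpha^2m_j^2$ if $n_j=1$, and at most $\alpha^2n_j(n_j-1)$ otherwise. The logarithm of this second moment bounds the conditional divergence. Given the treatments, $n_j$ is independent of $m_j$, and the treated patients' positions are independent and uniform. Hence
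\[
{\rm KL}(\bar P_\pm\,\|\,\bar P_0)\le\alpha^2\sum_jE\{n_jm_j^2+n_j(n_j-1)\}\le C\alpha^2n^2M^{-d}\le C\alpha^2 .
\]
For $\alpha$ small, Pinsker's inequality shows that $\bar P_+$ and $\bar P_-$ are within $1/2$ in total variation. Every test between them therefore has an error probability of at least $1/4$. Applying this to the sign of $\check\theta$, and using \eqref{sep}, proves the theorem. \qed

\end{document}
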